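# A Tight Lower Bound on Multiplications for Block-Vandermonde Regression over the Reals

Claude

*Autonomous unpublished manuscript*

## Abstract

Avron, Sindhwani and Woodruff showed that expanding each feature of an $n\times d$ matrix $A$ into $q$ monomials slows the leading term of sketched least squares by only a factor $\log^2 q$. We prove that in exact real arithmetic a factor $\log q$ is unavoidable. Let $d\ge2$, $n>dq$, and let $q$ be large. Every randomized algorithm that attains a finite approximation factor with constant probability on all real inputs needs $\Omega(nd\log q)$ multiplications, divisions and square roots in the worst case. This holds even if additions, comparisons and rounding are free. With unit-cost $\exp$, $\log$, $\sin$, $\cos$ and $\arctan$, the bound is $\Omega(nd\log q/\log\log q)$. For $\ell_1$ and $\ell_2$ regression the first bound is tight, up to an additive term independent of $n$. With a single feature, least squares needs far fewer multiplications.

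## 1 Introduction

Sketching is a standard way to solve overdetermined problems of the form $\min_x\|Zx-b\|_p$. For $p=2$ its leading cost is $O(\mathrm{nnz}(Z))$, the number of nonzero entries of $Z$ [8]. Avron, Sindhwani and Woodruff [1] went below this cost for the design matrices of additive polynomial models.

**Definition 1 (Block-Vandermonde Matrix)** *For $A\in\mathbb R^{n\times d}$ and $q\ge2$, $T_q(A)$ is the $n\times dq$ matrix whose $i$-th row lists $A_{ij}^{\ell}$ for $1\le j\le d$ and $0\le\ell<q$.*

**Structured Regression:** *Given $A$, $b$ and $\varepsilon>0$, find with constant probability an $x'$ such that*
$$\|T_q(A)x'-b\|_p\le(1+\varepsilon)\min_x\|T_q(A)x-b\|_p .$$

The leading terms in [1] are $O(\mathrm{nnz}(A)\log^2q)$ for $p=2$ and $O(\mathrm{nnz}(A)\log n\log^2q)$ for $p=1$. Later work covers other norms and structures, and still relies on fast Vandermonde multiplication for these matrices [17, 15]. We know of no earlier lower bound on the leading term beyond the cost of reading the input. Two questions arise.

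- Can the nonlinear model be fitted *at the price of the linear one*, in time $O(\mathrm{nnz}(A))+\mathrm{poly}(dq/\varepsilon)$? The output is short and approximate, so an algorithm need not compute any Vandermonde product.
- Is an additive model *harder per entry* than a single polynomial? The algorithms of [1] treat each feature separately, so their bounds do not distinguish the two.

We call multiplications, divisions, square roots and evaluations of $\exp,\log,\sin,\cos,\arctan$ *nonlinear steps*. The last five are *transcendental*. Our contributions are the following.

- Let $d\ge2$, $n>dq$, and let $q$ be large. For any norm and any finite $\varepsilon$, an algorithm with $O(nd)$ transcendental steps needs $\Omega(nd\log q)$ nonlinear steps in the worst case. Without that restriction it needs $\Omega(nd\log q/\log\log q)$ (Theorem 10 and Corollary 11). Thus the first question has a negative answer over the reals.
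- For $p=1,2$, $O(\mathrm{nnz}(A)\log q)+\mathrm{poly}(dq/\varepsilon)$ nonlinear steps suffice, none of them transcendental (Theorem 14). For $p=2$ this is a recount of the algorithm of [1]. For $p=1$ we also remove its factor $\log n$.
- For $d=1$ and $p=2$, $\mathrm{poly}(q\varepsilon^{-1}\log n)$ nonlinear steps suffice, with total time $O(n\log q)+\mathrm{poly}(q/\varepsilon)$ (Theorem 15). So the need for many multiplications begins with the second feature.

The lower bound concerns exact arithmetic on arbitrary real inputs, the setting of [1]. Its instances are very ill-conditioned, and it makes no claim about inputs of bounded precision. Tightness refers to nonlinear steps. When additions are also counted, our bounds leave a gap between $\log q$ and $\log^2q$.

## 2 Additive Models, Hidden Rows and Batch Verification

In our instances one feature is an additive function of the others, except in a few rows.

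**Definition 2 (Hard Instances)** *Let $m=d-1$, and fix polynomials $f,g$ with $\deg f=q-1$ and $\deg g<q$. For $X\in\mathbb R^{n\times m}$, $u\in\mathbb R^n$ and $\lambda\in\mathbb R$, the instance $J_\lambda(X,u)$ consists of $A=[X\ y]$ and $b$, where*
$$y_i=\sum_jf(X_{ij})+u_i,\qquad b_i=\sum_jg(X_{ij})+\lambda u_i .$$
*We write $J(X)$ for the instance with $u=0$, which does not depend on $\lambda$.*

If $u$ has one nonzero entry, a correct solution must contain $\lambda$, and only that row reveals it. An algorithm must therefore check a batch of polynomial evaluations.

Strassen's degree bound shows that *computing* $n$ values of a polynomial of degree $q-1$ takes $\Omega(n\log q)$ multiplications and divisions [18]. Baur and Strassen proved the same for their sum [2], and Ben-Or developed the method for deterministic decision problems [4]. These results do not settle our problem, because randomized checking can be cheaper than computing. To check $y_i=a_i^{q-1}$ for positive $a_i$, compare $\prod_{i\in S}y_i$ with $(\prod_{i\in S}a_i)^{q-1}$ for a random set $S$. This test, from [3], costs $O(n+\log q)$. High degree alone is therefore not enough. We use instead the absence of low-degree relations among $f$, $g$ and their derivatives.

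The closest earlier work is on randomized membership tests, by Bürgisser, Karpinski and Lickteig for algebraic sets [7] and by Grigoriev for arrangements and polyhedra [11]. From that line we take the plan of following a generic computation path and studying the leading terms and gradient of a tested function. Replacing degrees by a dimension count goes back to Schönhage [16]. Grigoriev and Vorobjov proved lower bounds for membership in polyhedra with transcendental gates [12]. Lin and Myrisiotis handle rounding, for deterministic exact evaluation, by restricting to an open set on which the run is fixed [14].

Two further difficulties arise here. A test may vanish to high and unequal orders in different rows, which Lemma 8 repairs by rescaling. Transcendental steps satisfy no polynomial equation, so we pass to Taylor coefficients along a flow and count them with weights (Lemma 9).

## 3 Lower Bounds for Structured Regression

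### 3.1 Background

#### 3.1.1 Model of Computation

**Definition 3 (Program)** *For fixed $n,d,q$, a deterministic program is a tree whose inputs are the entries of $A$ and $b$. Each internal node performs one of the following on inputs or earlier values:*

- *a linear step: an affine combination, with real coefficients attached to the node;*
- *an algebraic step: a product, quotient or square root;*
- *a transcendental step: $\exp$, $\log$, $\sin$, $\cos$ or $\arctan$;*
- *a test: a branch on the sign or the floor of a value.*

*Every run is finite and ends at a leaf, which outputs a list of values. A randomized program is a tree chosen by a random seed, with output measurable in the seed and the input. It has cost $(C,E)$, where $E\le C$, if every run has at most $C$ nonlinear steps, of which at most $E$ are transcendental.*

A node determines all earlier test outcomes. Hence hashing, sorting, indirect addressing and arbitrary computation on rounded values are free. Random variables independent of the input are part of the seed. A real RAM algorithm with the listed operations unrolls into such a tree.

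A step is *legal* if its denominator is nonzero or, for a square root or logarithm, its argument is positive. We may assume that all executed steps are legal: test the sign first, replace $\sqrt0$ by $0$, and stop with output $0$ in place of an undefined step. A *straight-line program* has no tests. It is legal on an open set, where its values are real analytic.

#### 3.1.2 Gradients

**Lemma 4 (Reverse-Mode Differentiation [2])** *Suppose a straight-line program of cost $(C,E)$ computes $F$ and is legal on an open set. Then one of cost $(5C,2E)$, legal on that set, computes $F$ and $\nabla F$. Whenever it evaluates a transcendental function $\eta$ at $a$, it also computes $\eta'(a)$.*

**Proof:** For each nonlinear step, compute the derivatives of its result with respect to its operands. This takes at most two more nonlinear steps. The only new transcendental steps are the cosine accompanying a sine and the sine accompanying a cosine. Applying the chain rule backwards from $F$ then takes at most two products per original nonlinear step. ∎

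### 3.2 Main Lemmas

We first choose $f$ and $g$. Call a polynomial *$r$-reduced* if it has degree less than $r$ in each variable.

**Lemma 5 (A Pair with No Small Relations)** *Let $K\ge1$ and $r=\max\{1,\lfloor q^{1/(5K)}/2\rfloor\}$. There are $f,g$ as in Definition 2 such that no nonzero $r$-reduced polynomial vanishes on the curve*
$$a\mapsto\big(a,f(a),f'(a),\dots,f^{(K)}(a),g(a),g'(a),\dots,g^{(K)}(a)\big).$$

**Proof:** The case $r=1$ is trivial. Otherwise $(K+1)r^{2K+3}\le(K+1)q/32^K\le q-1$. Take $r^{2K+3}$ distinct nodes and assign $r$ of them to each vector in $\{1,\dots,r\}^{2K+2}$. Hermite interpolation gives $f,g$ of degree less than $q-1$ whose derivatives of orders $0,\dots,K$ at each node form its vector. Add to $f$ a polynomial of degree exactly $q-1$ that vanishes to order $K+1$ at all nodes.

Suppose an $r$-reduced polynomial vanishes on the curve. Fixing its last $2K+2$ variables to a grid vector leaves a univariate polynomial with $r$ roots, which is zero. Its coefficients with respect to the first variable therefore vanish on the grid. They are $r$-reduced, so they are zero. ∎

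**Lemma 6 (The Hidden Row Determines the Solution)** *The system $T_q(A)x=b$ of $J_\lambda(X,u)$ is always consistent. If $n>dq$, then for almost every $X$, and all $i$, $\lambda$ and $\delta\ne0$, every solution for $J_\lambda(X,\delta e_i)$ gives the column $y$ the coefficient $\lambda$.*

**Proof:** A solution is a list of polynomials $p_0,\dots,p_m$ of degree less than $q$ with $p_0(y_l)+\sum_jp_j(X_{lj})=b_l$ for every row $l$. One solution is $p_0(y)=\lambda y$ and $p_j=g-\lambda f$ for $j\ge1$.

For any solution, the polynomial
$$\Phi(\xi)=p_0\Big(\sum_jf(\xi_j)\Big)+\sum_j(p_j-g)(\xi_j)$$
vanishes at the $n-1\ge dq$ rows of $X$ other than row $i$. It lies in a fixed space of dimension at most $dq$, so for almost every $X$ this forces $\Phi=0$. Since $\deg f=q-1$, comparing degrees gives $\deg p_0\le1$. If $\theta$ is the slope of $p_0$, row $i$ now reads $\theta\delta=\lambda\delta$. ∎

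**Lemma 7 (One Function Detects Many Rows)** *Let $n>dq$. Suppose a program of cost $(C,E)$ solves each consistent system with probability at least $\gamma>0$. Then there are $X^0$, $\lambda$, a set $I$ of at least $\gamma n$ rows, and a straight-line program of cost $(C,E)$, legal near $J(X^0)$, whose output $F$ satisfies:*

1. *$F(J(X))=0$ for all $X$ near $X^0$;*
2. *for each $i\in I$, the function $\delta\mapsto F(J_\lambda(X^0,\delta e_i))$ is not identically zero near $0$.*

**Proof:** Draw $X\in[0,1]^{n\times m}$, $\lambda\in[0,1]$ and $i\in\{1,\dots,n\}$ uniformly. For each integer $\nu\ge1$, the program solves $J_\lambda(X,e_i/\nu)$ with probability at least $\gamma$. By the reverse Fatou lemma, with probability at least $\gamma$ it does so for infinitely many $\nu$. Fix a seed for which this remains true. Then for a set of pairs $(X,\lambda)$ of positive measure, at least $\gamma n$ rows $i$ have this property.

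We discard three null sets.

- The first is the exceptional set of Lemma 6.
- The second is the set where $\lambda=\theta(X)$. Here $\theta(X)$ is the coefficient of $y$ in the output on $J(X)$.
- For the third, consider one of the countably many test nodes. Run the steps above it as a straight-line program on $J(X)$. On each connected component of the set where they are legal, the tested value is analytic in $X$. If it is not constant there, discard the null set on which it is an integer.

Choose a remaining pair $(X^0,\lambda)$, with its set $I$ of rows, and consider the path followed on $J(X^0)$. For each test on this path whose value is an integer, subtract that integer from the tested function. Call the results $h_1,\dots,h_s$. They are analytic near $J(X^0)$, and they vanish on $J(X)$ for $X$ near $X^0$. All other tests on the path have locally constant outcomes.

Let $i\in I$, and suppose that every $h_l$ vanishes on $J_\lambda(X^0,\delta e_i)$ for all small $\delta$. These instances then follow the same path. The output coefficient of $y$ tends to $\theta(X^0)\ne\lambda$ as $\delta\to0$. By Lemma 6 the program fails for all small $\delta\neq0$, which contradicts $i\in I$.

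So on each of these finitely many lines, some $h_l$ is not identically zero. Let $F$ be a generic linear combination of the $h_l$. ∎

**Lemma 8 (Balancing the Orders of Vanishing)** *Let $H(X,u)$ be real analytic near $(X^0,0)$, with $u\in\mathbb R^k$. Suppose $H(X,0)\equiv0$ and $H(X^0,\delta e_i)\not\equiv0$ for each $i$. There are positive integers $w_1,\dots,w_k,D$ such that*
$$\widetilde H(X,c,t)=t^{-D}H(X,c_1t^{w_1},\dots,c_kt^{w_k})$$
*extends analytically to $t=0$. Moreover, there is a point $(X^1,c^1,0)$, with $X^1$ arbitrarily close to $X^0$, at which every $\partial\widetilde H/\partial c_i$ is nonzero.*

**Proof:** Write $H=\sum_\alpha h_\alpha(X)u^\alpha$ and let $S=\{\alpha:h_\alpha\not\equiv0\}$. This set omits $0$ and contains a multiple of each $e_i$. By Dickson's lemma it has finitely many coordinatewise minimal elements. Their constraints define the nonempty rational polyhedron
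$$\{w\ge0:\langle w,\alpha\rangle\ge1\text{ for all }\alpha\in S\},$$
on which every $w_i$ is positive.

Take a rational point of this polyhedron minimizing $\sum_iw_i$. For each $i$, some $\alpha\in S$ has $\alpha_i>0$ and $\langle w,\alpha\rangle=1$, since otherwise $w_i$ could be decreased. Multiply $w$ by a common denominator $D$. After the substitution every term of $H$ is divisible by $t^D$, and
$$\widetilde H(X,c,0)=\sum_{\langle w,\alpha\rangle=D}h_\alpha(X)c^\alpha$$
involves every $c_i$. Its $k$ derivatives in $c$ are nonzero analytic functions, so they are simultaneously nonzero on a dense set. ∎

The last lemma is a form of the weighted Bézout inequality. We prove it by a standard deformation argument.

**Lemma 9 (Weighted Dimension Bound)** *Give variables $\phi_1,\dots,\phi_N$ weight $1$, and give $z_1,\dots,z_R$ positive integer weights $\omega_1,\dots,\omega_R$. For $1\le\nu\le R$, let $P_\nu(\phi,z)$ have weighted degree at most $\omega_\nu+1$. Let $\mathcal Z$ be the set of common zeros at which $\partial P/\partial z$ is invertible. The restrictions to $\mathcal Z$ of polynomials of weighted degree at most $\Delta$ span a space of dimension at most*
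$$\binom{\Delta+\sum_\nu\omega_\nu+N}{N}\prod_\nu\frac{\omega_\nu+2}{\omega_\nu}.$$

**Proof:** Let $Q_1,\dots,Q_s$ be such polynomials, linearly independent on $\mathcal Z$. Choose $s$ points of $\mathcal Z$ on which they are independent. Translating $z$ does not increase weighted degrees, so we may assume that these points have no zero $z$-coordinate.

Substitute $z_\nu=\zeta_\nu^{\omega_\nu}$. This turns weighted degree into ordinary degree. Each chosen point has $W=\prod_\nu\omega_\nu$ complex preimages, and $\partial P/\partial\zeta$ is invertible at all of them. On the preimages of one point, the monomials $\zeta^e$ with $0\le e_\nu<\omega_\nu$ are independent. Hence the $sW$ polynomials $Q_l\zeta^e$ are independent on the set of all preimages. Their degrees are at most $\Delta'=\Delta+\sum_\nu\omega_\nu$.

Now perturb the equations to $P_\nu=\sigma\zeta_\nu^{\omega_\nu+2}$. By the implicit function theorem, for small $\sigma\ne0$ the new system has a solution near each preimage. The $sW$ polynomials thus remain independent on its solution set.

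On that set, $\zeta_\nu^{\omega_\nu+2}$ equals a polynomial of smaller degree. So every polynomial of degree at most $\Delta'$ reduces to a combination of monomials $\phi^\alpha\zeta^e$ with $|\alpha|\le\Delta'$ and $e_\nu<\omega_\nu+2$. Therefore $sW\le\binom{\Delta'+N}{N}\prod_\nu(\omega_\nu+2)$. ∎

### 3.3 The Lower Bound

**Theorem 10** *Let $d,q\ge2$ and $n>dq$. Suppose a randomized program of cost $(C,E)$ solves every consistent system $T_q(A)x=b$, with $A\in\mathbb R^{n\times d}$, with probability at least $\gamma>0$. Put $L=\gamma n(d-1)$. Then*
$$C\ \ge\ L\left(\frac{\ln q}{3000\,\ln(2+E/L)}-1\right).$$

**Proof:** Put $K=\lfloor4E/L\rfloor+1$. Take $r,f,g$ from Lemma 5, and then $F,I,X^0,\lambda$ from Lemma 7. Fix the rows outside $I$ to their values in $J(X^0)$. From now on $i$ ranges over $I$. Let $k=|I|$ and $\mu=km$, so that $\mu\ge L$ and $2E\le K\mu/2$.

Apply Lemma 8 to $H(X,u)=F(J_\lambda(X,u))$. The functions
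$$\rho_{ij}=\frac{\partial\widetilde H/\partial X_{ij}}{\partial\widetilde H/\partial c_i}$$
are analytic near $(X^1,c^1,0)$.

*Step 1: the gradient of $F$ approximates $f'$.* Put $\chi=g-\lambda f$ and $\beta=b-\lambda y$, and regard $F$ as a function of $(X,y,\beta)$. On $J_\lambda(X,u)$ we have $\beta_i=\sum_j\chi(X_{ij})$. Writing partial derivatives as subscripts, the chain rule gives
$$H_{u_i}=F_{y_i},\qquad H_{X_{ij}}=F_{X_{ij}}+f'(X_{ij})F_{y_i}+\chi'(X_{ij})F_{\beta_i}.$$
Introduce new inputs $s_{ij}$ and define
$$G_{ij}(X,y,\beta,s)=-\frac{F_{X_{ij}}+s_{ij}F_{\beta_i}}{F_{y_i}}.$$
By Lemma 4, one straight-line program $\Gamma$ of cost $(C_1,2E)$ computes all $G_{ij}$, where $C_1=5C+2\mu$.

Take $u_i=c_it^{w_i}$ and $s_{ij}=\chi'(X_{ij})$, with $(X,c)$ near $(X^1,c^1)$ and $t\ne0$ small. Then $F_{y_i}=t^{D-w_i}\widetilde H_{c_i}\ne0$, so $\Gamma$ is legal, and
$$G_{ij}=f'(X_{ij})-t^{w_i}\rho_{ij}(X,c,t).\tag{1}$$

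*Step 2: a flow produces higher derivatives.* For $X$ near $X^1$ and small $t$, let $X_{ij}(\tau)=X_{ij}+\tau$. Let $c(\tau)$ solve
$$c_i'=-\sum_j\rho_{ij}(X(\tau),c,t),\qquad c(0)=c^1 .$$
The solution is analytic in $(\tau,X,t)$, including at $t=0$. For $t\ne0$, run $\Gamma$ on the curves $X(\tau)$ and
$$y_i(\tau)=\sum_jf(X_{ij}+\tau)+t^{w_i}c_i(\tau),\quad \beta_i(\tau)=\sum_j\chi(X_{ij}+\tau),\quad s_{ij}(\tau)=\chi'(X_{ij}+\tau).$$
By (1),
$$y_i'=\sum_jG_{ij},\qquad\beta_i'=\sum_js_{ij}.\tag{2}$$

Consider the following $M=\mu+2k+2K\mu$ numbers, where derivatives are in $\tau$ and $0\le\ell<K$:
$$X_{ij},\quad y_i(0),\quad(\beta_i+\lambda y_i)(0),\quad G_{ij}^{(\ell)}(0),\quad(s_{ij}+\lambda G_{ij})^{(\ell)}(0).\tag{3}$$
By (1) and analyticity at $t=0$, as $t\to0$ they tend to
$$X_{ij},\quad\sum_jf(X_{ij}),\quad\sum_jg(X_{ij}),\quad f^{(\ell+1)}(X_{ij}),\quad g^{(\ell+1)}(X_{ij}).\tag{4}$$

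Suppose an $r$-reduced polynomial $Q$ vanishes on (3) for all these $X$ and $t$. It then vanishes on (4) for $X$ in an open set, and hence for all $X$. In $Q$, replace each variable standing for a sum in (4) by a sum of $m$ new variables. The result is $r$-reduced and vanishes on the product of $\mu$ copies of the curve of Lemma 5. Applying that lemma to one copy at a time shows that $Q=0$. Thus the $r^M$ monomials in (3) with exponents below $r$ are linearly independent as functions of $(X,t)$.

*Step 3: the Taylor coefficients satisfy a small system.* For a value $v$ of $\Gamma$, let $v[\ell]$ be its coefficient of $\tau^\ell$, for $0\le\ell<K$. The variables $\phi$ of Lemma 9 are

- the numbers $X_{ij}$, $y_i[0]$, $\beta_i[0]$ and all $s_{ij}[\ell]$;
- the coefficient $v[0]$ of each transcendental step.

Their number satisfies $N\le\mu+2k+K\mu+2E$, and so
$$M-N\ge K\mu/2.\tag{5}$$
The variables $z$ are all other coefficients $v[\ell]$ of nonlinear steps, with weight $\ell+1$. By (2), the order-$\ell$ coefficient of every input and every value is a fixed affine function of these variables, of weighted degree at most $\ell+1$. In particular, the numbers (3) have weighted degree at most $K$.

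We assign an equation to each variable $v[\ell]$ in $z$. If $v=a\hat a$, $v=a/\hat a$ or $v=\sqrt a$, we set to zero the coefficient of $\tau^\ell$ in $v-a\hat a$, $v\hat a-a$ or $v^2-a$, respectively. If $v=\eta(a)$ is transcendental, then $\ell\ge1$ and $e=\eta'(a)$ is a value of $\Gamma$. From $v'=ea'$ we obtain
$$\ell\,v[\ell]-\sum_{j=1}^{\ell}j\,a[j]\,e[\ell-j]=0 .$$
Each equation has weighted degree at most $\ell+2$, and its coefficients do not depend on $(X,t)$.

Order the variables $z$ by $\ell$, and then by position in $\Gamma$. The Jacobian is triangular, because $y_i[\ell]$ uses only coefficients of $G$ of order $\ell-1$. Its diagonal entries are $1$, $\hat a[0]$, $2v[0]$ or $\ell$, and these are nonzero because $\Gamma$ is legal. Every run in Step 2 therefore gives a point of $\mathcal Z$.

*Step 4: counting.* Apply Lemma 9 with $\Delta=MK(r-1)$. Each nonlinear step contributes at most $\prod_{\omega=1}^K(\omega+2)/\omega\le(K+1)^2$ to the product, and at most $K^2$ to the sum of the weights. Since $N\le M$, we have $\Delta+\sum_\nu\omega_\nu+N\le rK^2(M+C_1)$. Hence
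$$r^M\le(K+1)^{2C_1}\,(rK^2)^N\,\frac{(M+C_1)^N}{N!}\le r^N(K+1)^{4(M+C_1)}.$$
The last step uses $a^N/N!\le\exp(a)\le(K+1)^{2a}$ for $a=M+C_1$.

Now $M+C_1\le7K\mu+5C$, so (5) gives
$$K\ln r\le(56K+40C/L)\ln(K+1).$$
Also $q\le(4r)^{5K}$, $K\le1+4C/L$ and $K+1\le(2+E/L)^2$. Therefore
$$\ln q\le5(58K+40C/L)\ln(K+1)\le3000\,(1+C/L)\ln(2+E/L).\qquad∎$$

**Corollary 11** *Let $d\ge2$, $n>dq$, and let $q$ be sufficiently large. Suppose a program of cost $(C,E)$ solves structured regression on all real inputs with constant probability, for some norm and some finite $\varepsilon$. Then $C=\Omega(nd\log q/\log\log q)$. If $E=O(nd)$, then $C=\Omega(nd\log q)$.*

**Proof:** On a consistent system the optimum is zero, so the program must return an exact solution. Theorem 10 gives the second claim directly. For the first, either $C\ge L\ln q$, or $E/L\le\ln q$ and Theorem 10 gives the bound. ∎

Padding with zero columns gives the same bounds, with $\mathrm{nnz}(A)$ in place of $nd$, for any number $s\ge2$ of nonzeros per row.

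Theorem 13 of [1] states a running time of $O((\mathrm{nnz}(A)+dq)\log(1/\varepsilon))+\mathrm{poly}(dq)$. Its derivation has a factor $\log^2q$ per iteration that is missing from the statement. Corollary 11, with $\varepsilon$ fixed and $n$ large, shows that no algorithm in our model meets the printed bound.

## 4 Matching Algorithms

### 4.1 Background

We assume $\mathrm{nnz}(A)\ge n$, as in [1], and $0<\varepsilon\le1$. No algorithm in this section uses transcendental steps.

A product with an $l\times q$ Vandermonde matrix or its transpose takes $O((l+q)\log^2q)$ operations, of which only $O((l+q)\log q)$ are nonlinear [5, 18, 6]. Lemmas 9 and 10 of [1] split products with $T_q(A)$ into Vandermonde products on the nonzero entries of $A$. The all-ones columns can be handled once, in $O(n)$ time. This gives the following.

**Lemma 12 (Fast Products [1])** *Let $\Psi$ be a $t\times n$ matrix with one nonzero per column, and let $v$ be a vector. Then $\Psi T_q(A)$ and $T_q(A)v$ can be computed in time $O((\mathrm{nnz}(A)+tdq)\log^2q)$, with $O((\mathrm{nnz}(A)+tdq)\log q)$ nonlinear steps.*

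**Lemma 13 (Embeddings and Sampling)** *Let $Z$ be a fixed $n\times k$ matrix. In (a) and (b), $\Psi$ is a random matrix, independent of $Z$, with one nonzero per column.*

*(a) [8] There is a $\Psi$ with $\mathrm{poly}(k/\varepsilon)$ rows such that, with probability $.99$, $\|\Psi Zv\|_2=(1\pm\varepsilon)\|Zv\|_2$ for all $v$.*

*(b) [19] There is a $\Psi$ with $\mathrm{poly}(k)$ rows such that, with probability $.99$, $\|Zv\|_1\le\|\Psi Zv\|_1\le\kappa\|Zv\|_1$ for all $v$, where $\kappa=\mathrm{poly}(k)$.*

*(c) [10] Suppose $(Zv)_i^2\le\sigma_i\|Zv\|_2^2$ for all $v$ and $i$. Sample $\mathrm{poly}(k\varepsilon^{-1}\sum_i\sigma_i)$ rows with probabilities proportional to $\sigma_i$, and rescale them. For any fixed $b$, the sampled least squares solution is a $(1+\varepsilon)$-approximation with probability $2/3$.*

### 4.2 Optimal $\ell_1$- and $\ell_2$-regression

For $p=1$ we follow Algorithm 2 of [1], but estimate row norms with one Gaussian vector in place of $O(\log n)$. This device appears in [9].

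---
**Algorithm 1** OneProbeRegression

1. Let $Z=[T_q(A)\ b]$. Compute $\Psi Z$, where $\Psi$ is the matrix of Lemma 13(b), with $t$ rows.
2. Find $B$ such that the columns of $\Psi ZB$ are an orthonormal basis of the range of $\Psi Z$.
3. Put $\alpha=(dq+1)\sqrt t$ and $\eta=\varepsilon/(2000\alpha\kappa)$. Compute $h=Z(Bv_0)$ for a standard Gaussian vector $v_0$.
4. Keep row $i$ independently with probability $\pi_i=\min\{1,|h_i|/(\alpha\eta^3)\}$, with weight $1/\pi_i$. Stop if more than $100/\eta^2$ rows are kept.
5. Return a $(1+\varepsilon/8)$-approximate solution of the sampled $\ell_1$ problem.
---

**Theorem 14** *For $p\in\{1,2\}$, structured regression can be solved with probability $.9$ using $O(\mathrm{nnz}(A)\log q)+\mathrm{poly}(dq/\varepsilon)$ nonlinear steps, in total time $O(\mathrm{nnz}(A)\log^2q)+\mathrm{poly}(dq/\varepsilon)$.*

**Proof:** For $p=2$, apply Lemma 13(a) to $Z=[T_q(A)\ b]$ with accuracy $\varepsilon/3$. Compute the sketch by Lemma 12 and solve the sketched problem.

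For $p=1$, run Algorithm 1 and condition on the event in Lemma 13(b). Then $U=ZB$ is a basis of the range of $Z$. Its rows $U^i$ satisfy $\sum_i\|U^i\|_2\le\alpha$, and $\|v\|_2\le\kappa\|Uv\|_1$ for all $v$. Ignore zero rows, let $\xi_i$ indicate that row $i$ is kept, and put
$$Y=\sup_{\|v\|_2\le1}\Big|\sum_i(\xi_i/\pi_i-1)\,|U^iv|\Big|.$$

A row has $|h_i|<\eta\|U^i\|_2$ with probability at most $\eta$. Such rows contribute at most $2\alpha\eta$ to $\mathbb EY$. Rows with $\pi_i=1$ contribute nothing. The remaining rows have $\pi_i\ge\|U^i\|_2/(\alpha\eta^2)$. By Rademacher symmetrization and contraction [13, Lemma 6.3 and Theorem 4.12], their contribution, given $h$, is at most
$$4\,\mathbb E\Big\|\sum_i\pm\frac{\xi_i}{\pi_i}U^i\Big\|_2\le4\Big(\sum_i\frac{\|U^i\|_2^2}{\pi_i}\Big)^{1/2}\le4\alpha\eta .$$
By Markov's inequality, $Y\le\varepsilon/(8\kappa)$ with probability at least $.97$. The sample then preserves all $\ell_1$ norms in the range of $Z$ to within $1\pm\varepsilon/8$, which gives the required accuracy. Its expected size is at most $\eta^{-2}$, so Step 4 stops with probability at most $.01$.

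For Step 5, let $s$ be the sample size. Orthonormalize the sampled design matrix, subtract the least squares fit from the target, and scale the residual, if nonzero, to unit Euclidean norm. The objective is now $\sqrt s$-Lipschitz, its minimum is at least $1$, and a minimizer has norm at most $2\sqrt s$. So $O(s^2/\varepsilon^2)$ subgradient steps suffice. Lemma 12 bounds the cost of Steps 1 and 3. ∎

### 4.3 Polynomial Fitting with Few Multiplications

**Theorem 15** *For $d=1$ and $p=2$, structured regression can be solved with probability $2/3$ in time $O(n\log q)+\mathrm{poly}(q/\varepsilon)$, using $\mathrm{poly}(q\varepsilon^{-1}\log n)$ nonlinear steps.*

**Proof:** Let $a_1,\dots,a_n$ be the entries of $A$, and put $t=4(q+1)^3$. We find the bounds $\sigma_i$ of Lemma 13(c) in rounds. Suppose $\nu$ rows remain. If $\nu\le t^2$, give them all $\sigma_i=1$.

Otherwise let $h=\lfloor(\nu-1)/t\rfloor$. Let $e_0\le\dots\le e_t$ be the remaining values of ranks $1,1+h,\dots,1+th$, with ties broken by index. For $0\le l<t$, *bucket* $l$ consists of the $h$ rows of ranks $1+lh,\dots,(l+1)h$. Repeated median selection finds these values and buckets in $O(\nu\log t)$ time.

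Split $\{0,\dots,t\}$ into its $q+1$ residue classes modulo $q+1$. Consecutive members $l,l+q+1$ of a class $S$ form a *gap*, which covers the buckets $l,\dots,l+q$. The gap is *safe* if
$$P(a)^2\le\sum_{j\in S}P(e_j)^2\quad\text{for all }a\in[e_l,e_{l+q+1}]\text{ and all }P\text{ of degree less than }q.$$

In $\mathrm{poly}(q)$ steps we can certify all but $q-1$ gaps of $S$ as safe. There are two cases.

- If the $e_j$, $j\in S$, take fewer than $q$ distinct values, certify the gaps with equal endpoints.
- Otherwise put $v(a)=(1,a,\dots,a^{q-1})^T$ and $Q(a)=v(a)^T\big(\sum_{j\in S}v(e_j)v(e_j)^T\big)^{-1}v(a)$. A gap is safe exactly when $Q\le1$ on its interval, which Sturm sequences decide. We have $Q\le1$ at the endpoints, so each unsafe gap has a local maximum of $Q$ in its interior. Since $\deg Q\le2q-2$, there are at most $q-1$ such gaps.

Call a bucket *good* if every class covers it by a certified gap. Each class misses at most $(q-1)(q+1)+2q\le(q+1)^2$ buckets. So at least $3t/4$ buckets are good, and they contain at least $\nu/2$ rows.

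Let row $i$ lie in a good bucket, let $\deg P<q$, and put $\theta=|P(a_i)|/\sqrt t$. Each of the $q+1$ classes contains an index $l$ with $|P(e_l)|\ge\theta$. The set $\{|P|\ge\theta\}$ is a union of at most $q$ intervals. One interval therefore contains $e_l$ for two of these indices, and hence the values of an entire bucket. This gives
$$\sum_jP(a_j)^2\ge h\,P(a_i)^2/t .$$
We assign $\sigma_i=t/h$ to the rows in good buckets and continue with the other rows.

Each round adds at most $t^2$ to $\sum_i\sigma_i$ and removes at least half of the rows. Thus $\sum_i\sigma_i=O(q^6\log n)$, and the selections take $O(n\log q)$ time in total. Lemma 13(c) now solves the problem with $\mathrm{poly}(q\varepsilon^{-1}\log n)$ nonlinear steps. The time bound follows because $\mathrm{poly}(q\varepsilon^{-1}\log n)\le O(n)+\mathrm{poly}(q/\varepsilon)$. ∎

## References

[1] H. Avron, V. Sindhwani and D. P. Woodruff. Sketching structured matrices for faster nonlinear regression. *NIPS*, 2013.

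[2] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science* 22, 1983.

[3] M. Bellare, J. Garay and T. Rabin. Fast batch verification for modular exponentiation and digital signatures. *EUROCRYPT*, 1998.

[4] M. Ben-Or. Lower bounds for algebraic computation trees. *STOC*, 1983.

[5] A. Borodin and R. Moenck. Fast modular transforms. *Journal of Computer and System Sciences* 8, 1974.

[6] P. Bürgisser, M. Clausen and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[7] P. Bürgisser, M. Karpinski and T. Lickteig. On randomized semi-algebraic test complexity. *Journal of Complexity* 9, 1993.

[8] K. L. Clarkson and D. P. Woodruff. Low rank approximation and regression in input sparsity time. *STOC*, 2013.

[9] K. L. Clarkson and D. P. Woodruff. Input sparsity and hardness for robust subspace approximation. *FOCS*, 2015.

[10] P. Drineas, M. W. Mahoney and S. Muthukrishnan. Relative-error CUR matrix decompositions. *SIAM Journal on Matrix Analysis and Applications* 30, 2008.

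[11] D. Grigoriev. Randomized complexity lower bound for arrangements and polyhedra. *Discrete & Computational Geometry* 21, 1999.

[12] D. Grigoriev and N. Vorobjov. Complexity lower bounds for computation trees with elementary transcendental function gates. *FOCS*, 1994.

[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] Y. Lin and D. Myrisiotis. Transformers are hard for machines, not only for circuits. arXiv:2612.33089, 2026.

[15] R. A. Meyer, C. Musco, C. Musco, D. P. Woodruff and S. Zhou. Fast regression for structured inputs. arXiv:2203.07557, 2022.

[16] A. Schönhage. An elementary proof for Strassen's degree bound. *Theoretical Computer Science* 3, 1976.

[17] X. Shi and D. P. Woodruff. Sublinear time numerical linear algebra for structured matrices. *AAAI*, 2019.

[18] V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numerische Mathematik* 20, 1973.

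[19] D. P. Woodruff and Q. Zhang. Subspace embeddings and $\ell_p$-regression using exponential random variables. *COLT*, 2013.
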